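# When Do Wasserstein Pseudotrajectories of the Langevin Diffusion Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Karimi, Hsieh and Krause analyze Langevin samplers by showing that their laws form a Wasserstein asymptotic pseudotrajectory (WAPT) of the diffusion. With bounded second moments, this gives convergence in $W_p$ for $p<2$; the case $p=2$ was claimed and later withdrawn. We ask for which targets the WAPT property forces convergence. For potentials with bounded Hessian, all WAPTs converge in $W_2$ if and only if the target satisfies a log-Sobolev inequality, whether or not bounded second moments are assumed. The same criterion governs stochastic gradient Langevin dynamics with bounded-variance noise whenever the step sizes are not square summable. For WAPTs with square-summable errors, the exact condition is instead a sub-Gaussian tail. Below $W_2$, last iterates and averages behave differently. Averages always converge weakly if and only if a Poincaré inequality holds, while last iterates can fail even for log-concave targets. We give an exact integral test for last iterates that covers all log-concave targets in our setting and many non-convex ones.

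## 1 Introduction

Gradient-based samplers for a density $\pi\propto e^{-f}$ on $\mathbb R^d$ are typically inexact simulations of

$$d\Phi_t=-\nabla f(\Phi_t)\,dt+\sqrt2\,dB_t. \tag{LD}$$

Karimi, Hsieh and Krause [13] treat many such samplers at once through a single property. On late time windows of fixed length, the law of the sampler follows (LD) up to a vanishing $W_2$ error. Such a curve of laws is a *Wasserstein asymptotic pseudotrajectory* (WAPT). If it is also *stable*, meaning that its second moments are bounded, then it converges to $\pi$ in $W_p$ for every $p<2$.

This leaves two questions.

- The published version of [13] asserted convergence in $W_2$, and a footnote in the revised version withdraws that assertion. Is it false, and for which targets is it true?
- Stability is verified in [13] separately, using dissipativity. For which targets does the WAPT property suffice by itself, and is the answer the same for last and averaged iterates?

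**§ Contributions and Approaches.** Our main finding is the following.

> (★) The WAPT property forces convergence in $W_2$ exactly when $\pi$ satisfies a log-Sobolev inequality (LSI).

Thus a qualitative property, with no rate attached, is equivalent to a quantitative inequality. The equivalence is already visible for the most familiar algorithm.

**Theorem (Informal).** *Run stochastic gradient Langevin dynamics (SGLD) with steps $\gamma_k\to0$, $\sum\gamma_k=\infty$. If $\sum\gamma_k^2=\infty$, it converges in $W_2$ for every gradient noise of bounded variance if and only if $\pi$ satisfies an LSI. If $\sum\gamma_k^2<\infty$, it is enough that $\pi$ be sub-Gaussian, and no weaker tail bound is enough.*

There are three ingredients.

1. We build non-convergent WAPTs from *chains* that leave $\pi$ and return. Fisher information bounds the error needed to rest at a measure, and entropy bounds the total squared error needed to reach it.
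2. We attach to each WAPT a *shadow process* whose path entropy is controlled by the squared errors. It gives the matching positive results.
3. We *stagger* excursions on different time scales so that they peak together. This is what separates last iterates from averages.

**§ Related work.** Asymptotic pseudotrajectories and their link with chains are due to Benaïm and Hirsch [4]. Wasserstein contraction is a known sufficient condition for robustness to errors [12, 19], and isoperimetry is a known sufficient condition for convergence of Langevin algorithms [8, 21]. Sontag [20] studies robustness of finite-dimensional gradient flows. Our concern is which conditions are also necessary. Section 5.4 gives a detailed comparison and credits the tools we borrow.

## 2 Pseudotrajectories and Langevin–Robbins–Monro Schemes

Write $\mu P_t$ for the law of (LD) started from $\mu$. Let $m_p(\mu)=\int|x|^p\,d\mu$, and let $\mathcal P_2$ be the set of laws with $m_2<\infty$. For $0<p<1$, $W_p$ denotes the optimal transport cost for $|x-y|^p$. The distance $W_0$ uses the cost $|x-y|\wedge1$ and metrizes weak convergence. For $p>0$, convergence in $W_p$ means weak convergence together with convergence of $m_p$.

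**Definition 1** ([13]). A Borel, locally bounded curve $(\mu_t)_{t\ge0}$ in $(\mathcal P_2,W_2)$ is a *WAPT* if, for every $T>0$,

$$\lim_{t\to\infty}\ \sup_{0\le s\le T}W_2(\mu_{t+s},\mu_tP_s)=0.$$

It is *stable* if $\sup_t m_2(\mu_t)<\infty$. Its *defects* are $\varepsilon_n=W_2(\mu_{n+1},\mu_nP_1)$, $n=0,1,\dots$

A *Langevin–Robbins–Monro* (LRM) scheme is an adapted recursion

$$x_{k+1}=x_k-\gamma_{k+1}\{\nabla f(x_k)+U_{k+1}+b_{k+1}\}+\sqrt{2\gamma_{k+1}}\,\xi_{k+1},\qquad x_0\in L^2. \tag{LRM}$$

The steps are deterministic, with $0<\gamma_k\le1$, $\gamma_k\to0$ and $\tau_k=\sum_{i\le k}\gamma_i\to\infty$. Each $\xi_{k+1}$ is standard Gaussian and independent of the past. The $U_k$ are martingale differences, and

$$\sup_k\mathbb E|U_k|^2<\infty,\qquad \mathbb E|b_{k+1}|^2\le C\big(\gamma_{k+1}^2\,\mathbb E|\nabla f(x_k)|^2+\gamma_{k+1}\big).$$

This is the template of [13] with constant diffusion coefficient. We attach to a scheme the curve

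$$\mu_t=\operatorname{law}(x_k)P_{t-\tau_k},\qquad \tau_k\le t<\tau_{k+1}. \tag{1}$$

Two families of targets will illustrate the results.

**Example 1.** For $\kappa\in[0,1]$, the convex potentials $f(x)=(1+|x|^2)^{(1+\kappa)/2}$ range from exponential to Gaussian tails.

**Example 2.** The potential $f(x)=(1+x^2)\big(2+\sin(2\log(1+x^2))\big)$ on $\mathbb R$ has bounded second derivative and satisfies $f\ge x^2$. It has critical points arbitrarily far from the origin.

## 3 Technique Overview: The Cost of Leaving Equilibrium

**§ Chains.** A *chain* is a finite sequence $\mu_0,\dots,\mu_N$ in $\mathcal P_2$. It is an *$\varepsilon$-chain* if all its defects are at most $\varepsilon$. Its *energy* is the sum of its squared defects. Concatenating $\varepsilon$-chains from $\pi$ to $\pi$, with $\varepsilon\to0$, produces a WAPT. So we need to know how far from $\pi$ such chains can travel.

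**§ Shadows.** A $W_2$ error may destroy absolute continuity, so a WAPT can have infinite entropy. We therefore steer a second diffusion toward it by linear feedback. The feedback is as small as the defects, and Girsanov's theorem turns this into an entropy bound.

**§ Staggered excursions.** Suppose $f(x)\approx|x|$. With error $\varepsilon$ per unit time, one can push a mass of order $\varepsilon^2$ outward at unit speed. Once released, that mass needs a long time to return. Meanwhile one can push out a second portion for a shorter time, then a third, and so on. After about $\varepsilon^{-2}$ rounds, a fixed fraction of the mass is far away at the same instant. Time averages do not see this instant.

## 4 Convergence in $W_2$

### 4.1 Technical Assumptions and Tools

The following assumption is in force throughout.

**Assumption 1.** The potential $f$ is $C^2$ with $\|\nabla^2f\|\le L$, and $\pi\in\mathcal P_2$.

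Let $H(\mu)=D_{\rm KL}(\mu\|\pi)$ and $I(\mu)=4\int|\nabla\sqrt{d\mu/d\pi}|^2d\pi$. Both are convex under mixtures. The LSI is $H\le CI$, and the Poincaré inequality is $\operatorname{Var}_\pi h\le C\int|\nabla h|^2d\pi$. Let $\mathbb Q$ be the path law of (LD) started from $\pi$. Constants may change from line to line.

We use these standard facts, for $\mu\in\mathcal P_2$.

- **(T1)** Solutions with the same Brownian motion satisfy $e^{-Lt}|x-y|\le|\Phi_t(x)-\Phi_t(y)|\le e^{Lt}|x-y|$. Hence $P_t$ is $e^{Lt}$-Lipschitz in every $W_p$.
- **(T2)** $\delta_xP_t\to\pi$ in total variation, uniformly for $x$ in compact sets. In particular, $\mathbb Q$ has trivial tail $\sigma$-field.
- **(T3)** $W_2(\mu P_t,\mu)\le te^{Lt}\sqrt{I(\mu)}$. If $H(\mu)<\infty$, then $W_2(\mu P_t,\mu)^2\le t\,(H(\mu)-H(\mu P_t))$ [1, §§2.4, 10.4, 11.2].
- **(T4)** $H(\mu P_1)\le CW_2(\mu,\pi)^2$ [5], and $H(\mu)\le W_2(\mu,\pi)\sqrt{I(\mu)}+\frac L2W_2(\mu,\pi)^2$ [16].
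- **(T5)** An LSI implies $H(\mu P_t)\le e^{-ct}H(\mu)$ and $W_2(\mu,\pi)^2\le CH(\mu)$ [16]. A Poincaré inequality together with $H\le C(1+I)$ implies an LSI [2, §5.1].
- **(T6)** For bounded Borel $V$, $\ \log\mathbb E_{\mathbb Q}\exp\int_0^tV(\Phi_s)\,ds\le t\sup_{\nu\in\mathcal P_2}\{\nu(V)-I(\nu)/4\}$; see [10].
- **(T7)** Adding an adapted drift $u$ to (LD), started from $\pi$, gives a path law on $[0,t]$ whose entropy relative to $\mathbb Q$ is at most $\frac14\mathbb E\int_0^t|u_s|^2ds$; see [14].

By (T1), any sequence with vanishing defects extends to a WAPT by setting $\mu_{n+s}=\mu_nP_s$ for $0\le s<1$. Also by (T1), a WAPT converges in $W_p$ as soon as it does so along the integers. Finally, by (T2) and the inequality

$$W_0(\mu_{n+T},\pi)\le W_2(\mu_{n+T},\mu_nP_T)+W_0(\mu_nP_T,\pi), \tag{2}$$

a WAPT converges weakly whenever $(\mu_n)$ is tight.

The next four lemmas are proved in Appendix A.

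**Lemma 1 (Schemes).** *The curve (1) satisfies*

$$\sup_{s\le T}W_2(\mu_{t+s},\mu_tP_s)^2\le C_T\,(1+m_2(\mu_t))\sum_{i:\ t<\tau_i\le t+T}\gamma_i^2 .$$

*In particular, every stable LRM scheme generates a WAPT.*

**Lemma 2 (Chains).** *Let $\nu\in\mathcal P_2$ and $\varepsilon>0$.*

*(a) There is a chain from $\nu$ to $\pi$ of energy at most $\varepsilon^2$.*

*(b) If $I(\nu)\le\varepsilon^2$, there is a $2e^L\varepsilon$-chain of mixtures of $\pi$ and $\nu$ that goes from $\pi$ to $\nu$, rests there for any prescribed time, and returns to $\pi$.*

*(c) If $d\nu/d\pi$ is bounded, there is a chain from $\pi$ to $\nu$ of energy at most $4H(\nu)+\varepsilon^2$.*

**Lemma 3 (Shadow).** *Given a sequence $(\mu_n)$ in $\mathcal P_2$ with defects $\varepsilon_n$, put $\delta_0=W_2(\mu_0,\pi)$ and $\delta_{n+1}=e^{-1}\delta_n+\varepsilon_n$. There is a continuous process $Y$ such that, for all $n$ and $s\in[0,1)$,*

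$$W_2(\mu_nP_s,\operatorname{law}Y_{n+s})\le\delta_n,\qquad D_{\rm KL}\big(\operatorname{law}Y_{[0,n]}\,\|\,\mathbb Q_{[0,n]}\big)\le C\sum_{i<n}\delta_i^2 .$$

*Moreover $\sum_{i\le n}\delta_i^2\le C(\delta_0^2+\sum_{i<n}\varepsilon_i^2)$, and $\delta_n\to0$ if $\varepsilon_n\to0$.*

For $p\in[0,2]$, consider the property

$$\nu_i\in\mathcal P_2,\quad I(\nu_i)\to0\quad\Longrightarrow\quad W_p(\nu_i,\pi)\to0. \tag{F$_p$}$$

**Lemma 4 (Static criteria).** *$(\mathrm F_0)$ is equivalent to the Poincaré inequality, and $(\mathrm F_2)$ to the LSI. For $0<p\le2$,*

$$(\mathrm F_p)\iff m_p\le C(1+I)\text{ on }\mathcal P_2\text{ for some }C\iff\liminf_{|x|\to\infty}\frac{|\nabla f(x)|^2}{|x|^p}>0 .$$

We also use a simple *dilution* principle. Let $F$ be $H$ or $I$, and suppose $M_i=m_p(\nu_i)$ satisfies $M_i/(1+F(\nu_i))\to\infty$. Set $\tilde\nu_i=(1-\theta_i)\pi+\theta_i\nu_i$. By convexity, $F(\tilde\nu_i)\to0$ for both of the following choices:

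$$\begin{aligned}\theta_i&=1/M_i, &&\text{for which } m_p(\tilde\nu_i)\to m_p(\pi)+1,\\ \theta_i&=\big(M_i(1+F(\nu_i))\big)^{-1/2}, &&\text{for which } m_p(\tilde\nu_i)\to\infty.\end{aligned} \tag{3}$$

### 4.2 Vanishing Errors and the Log-Sobolev Inequality

**Theorem 1.** *Fix any step sizes as in Section 2 with $\sum\gamma_k^2=\infty$. The following are equivalent.*

1. *$\pi$ satisfies an LSI.*
2. *Every WAPT converges to $\pi$ in $W_2$.*
3. *Every stable WAPT converges to $\pi$ in $W_2$.*
4. *Every WAPT is stable.*
5. *Every LRM scheme with these steps converges to $\pi$ in $W_2$.*
6. *Every LRM scheme with these steps, $x_0=0$, no bias, and independent noises with $\mathbb E|U_k|^2=1$ is stable.*

*Proof.* Clearly 2 implies 3 and 4, and 5 implies 6.

**§ Step 1: An LSI implies 2 and 5.** By (T4) and (T5), there is $T$ such that $W_2(\mu P_T,\pi)\le\frac12W_2(\mu,\pi)$ for all $\mu\in\mathcal P_2$. Let $D(t)=W_2(\mu_t,\pi)$. For a WAPT, and by Lemma 1 for any LRM scheme,

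$$D(t+T)\le\tfrac12D(t)+o(1)\,(1+D(t)).$$

Hence $D(nT)\to0$. The same error bounds and (T1) cover the intermediate times.

**§ Step 2: Without an LSI, 3 and 4 fail.** By Lemma 4, the ratio $m_2/(1+I)$ is unbounded. The first choice in (3) gives laws $\tilde\nu_i$ with $I(\tilde\nu_i)\to0$ and $m_2(\tilde\nu_i)\to m_2(\pi)+1$. Concatenate the corresponding chains from Lemma 2(b). The resulting WAPT is stable and visits every $\tilde\nu_i$, so it does not converge to $\pi$ in $W_2$. The second choice in (3) gives an unstable WAPT.

**§ Step 3: Without an LSI, 6 fails.** By Lemma 4, there is a sequence of points $z$ along which $|z|\to\infty$ and $|\nabla f(z)|/|z|\to0$. Split the iterations into finite blocks such that $\sum\gamma_k^2\ge i$ over block $i$.

Suppose the noise has been defined before block $i$. Within this block, independently of everything else, let $U_k$ equal each of $\pm z/\gamma_k$ with probability $\gamma_k^2/(2|z|^2)$, and $0$ otherwise. Then $\mathbb EU_k=0$ and $\mathbb E|U_k|^2=1$. It remains to choose $z$.

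Let $A_k$ be the event that $U_k=-z/\gamma_k$ and all other noises in the block vanish. These events are disjoint, and $\mathbb P(A_k)\ge\gamma_k^2/(4|z|^2)$ for large $|z|$.

On $A_k$ we have $x_k=\tilde x_k+z$, where $\tilde x$ is the scheme continued through the block without gradient noise. For the remaining steps of the block,

$$|x_{l+1}-z|\le(1+L\gamma_{l+1})|x_l-z|+\gamma_{l+1}|\nabla f(z)|+\sqrt{2\gamma_{l+1}}\,|\xi_{l+1}|.$$

So on each $A_k$, the last iterate $x_*$ of the block satisfies $|x_*-z|\le C_i(|\nabla f(z)|+\zeta)$. Here $C_i$ and the finite random variable $\zeta$ do not depend on $z$, and $\zeta$ is independent of the gradient noises of the block.

Choose $z$ so far along the sequence that this bound is at most $|z|/2$ with probability at least $1/2$. Then

$$\mathbb E|x_*|^2\ge\sum_k\frac{\gamma_k^2}{4|z|^2}\cdot\frac12\cdot\frac{|z|^2}4\ge\frac i{32}.\qquad\square$$

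### 4.3 Square-Summable Errors and Tails

When the defects are square summable, isoperimetry no longer matters.

**Theorem 2.** *Let $p\in[0,2]$. Every WAPT with $\sum\varepsilon_n^2<\infty$ converges to $\pi$ in $W_p$ if and only if*

$$\int e^{a|x|^p}d\pi<\infty\quad\text{for some }a>0. \tag{4}$$

*If (4) holds with $p=2$, then every LRM scheme with $\sum\gamma_k^2<\infty$ converges to $\pi$ in $W_2$.*

*Proof.* **§ Step 1: Sufficiency.** By Lemma 3, the law of the whole path $Y$ has a density $G$ with respect to $\mathbb Q$, and $G\log G$ is integrable. Let $G_t$ be the conditional expectation of $G$ given the path from time $t$ onward. By (T2) and reverse martingale convergence, $G_t\to1$ almost surely. Jensen's inequality shows that $G_t\log G_t$ is uniformly integrable. Therefore

$$H(\operatorname{law}Y_t)\le\mathbb E_{\mathbb Q}[G_t\log G_t]\to0.$$

This gives weak convergence. For $p>0$, the entropy inequality gives

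$$a\,\mathbb E\big[|Y_t|^p1_{|Y_t|>R}\big]\le H(\operatorname{law}Y_t)+\log\int e^{a|x|^p1_{|x|>R}}\,d\pi .$$

Letting $t\to\infty$ and then $R\to\infty$ yields convergence in $W_p$. Since $\delta_n\to0$, the same holds for $\mu_n$.

**§ Step 2: Necessity.** Suppose that $m_p\le C(1+H)$ holds for all laws with bounded density relative to $\pi$. For $\nu=Z_R^{-1}e^{|x|^p/C}1_{|x|\le R}\,\pi$, this gives $\log Z_R=m_p(\nu)/C-H(\nu)\le1$. Hence (4) holds.

So if (4) fails, (3) provides laws $\tilde\nu_i$ with bounded densities such that $m_p(\tilde\nu_i)\to\infty$ and, after passing to a subsequence, $H(\tilde\nu_i)\le2^{-i}$. By Lemma 2(c) and (a), we can go from $\pi$ to $\tilde\nu_i$ and back with energy at most $6\cdot2^{-i}$. The concatenation has square-summable defects and unbounded $p$-th moments.

**§ Step 3: Schemes.** Assume (4) with $p=2$, and set $M_n=1+m_2(\mu_n)$. The entropy inequality gives $\mathbb E|Y_n|^2\le C(1+H(\operatorname{law}Y_n))$. By Lemmas 3 and 1,

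$$M_n\le C\Big(1+\sum_{i<n}\varepsilon_i^2\Big)\le C\Big(1+\sum_{i<n}\eta_iM_i\Big),\qquad \eta_i=\sum_{k:\ i<\tau_k\le i+1}\gamma_k^2 .$$

Since $\sum\eta_i<\infty$, Grönwall's lemma bounds $M_n$. The scheme is thus a WAPT with square-summable defects, and Step 1 applies. $\square$

The next result, proved in Appendix B, uses neither noise nor bias. Part (a) shows that the withdrawn assertion of [13] is false. Part (b) shows that the sub-Gaussian tail bound for schemes cannot be weakened.

**Proposition 1.** *Let $d=1$, $U_k=b_k=0$ and $\sum\gamma_k^2<\infty$.*

*(a) There are a smooth Lipschitz $f$, whose target has all moments, and $x_0\in L^2$ such that the scheme is stable but does not converge in $W_2$.*

*(b) For every function $\psi(r)\to\infty$, there are an $f$ with $f(x)\ge x^2/\psi(|x|)$ for large $|x|$ and $x_0\in L^2$ such that the scheme is unstable.*

## 5 Last Iterates versus Averages

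### 5.1 Convergence of Averages

Let $\bar\mu_t=\frac1t\int_0^t\mu_s\,ds$.

**Theorem 3.** *Let $p\in[0,2]$. Then $W_p(\bar\mu_t,\pi)\to0$ for every WAPT if and only if $(\mathrm F_p)$ holds. In particular, the averages of every WAPT converge weakly to $\pi$ if and only if $\pi$ satisfies a Poincaré inequality.*

*Proof.* Suppose $I(\nu_i)\to0$ and $W_p(\nu_i,\pi)\ge c>0$. Concatenate the chains of Lemma 2(b), resting at $\nu_i$ until the running average is within $1/i$ of $\nu_i$ in $W_2$. The averages then do not converge to $\pi$.

Conversely, assume $(\mathrm F_p)$, and let $\bar\nu_t=\frac1t\int_0^t\operatorname{law}(Y_s)\,ds$. By Lemma 3 and convexity of $W_2^2$, we have $W_2(\bar\mu_t,\bar\nu_t)\to0$. The path entropy of $Y$ on $[0,t]$ is $o(t)$.

Let $V$ be continuous with $0\le V\le C(1+|x|^p)$, and let $\theta>0$. Apply the entropy inequality and (T6) to $\theta\min(V,K)$, and let $K\to\infty$ before $t\to\infty$. This gives

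$$\limsup_{t\to\infty}\bar\nu_t(V)\le\sup_{\nu\in\mathcal P_2}\Big\{\nu(V)-\frac{I(\nu)}{4\theta}\Big\}.$$

We have $\nu(V)\le C(1+I(\nu))$, by Lemma 4 if $p>0$ and trivially if $p=0$. Hence near-maximizers satisfy $I(\nu)\to0$ as $\theta\to0$. By $(\mathrm F_p)$, the right side tends to $\pi(V)$.

Bounded $V$ now give weak convergence of $\bar\nu_t$, and $V=|x|^p$ gives convergence of the moments. $\square$

### 5.2 An Integral Test for Last Iterates

**Assumption 2 (Growth profile).** There are $r_0,c,C>0$ and a nondecreasing $g:[r_0,\infty)\to(0,\infty)$ such that, for every $r\ge r_0$:

- **(G1)** $\langle x,\nabla f(x)\rangle\ge c\,rg(r)$ whenever $|x|=r$;
- **(G2)** for some $z$ with $|z|=r$, $\ \langle\nabla f(x),z-x\rangle\le C\,rg(r)$ for all $x$.

Every convex $f$, normalized so that $f(0)=\min f=0$, has the profile $g(r)=\min_{|x|=r}f(x)/r$. Both conditions follow from $\langle\nabla f(x),y-x\rangle\le f(y)-f(x)$.

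Convexity is not required. Suppose $f$ is weakly dissipative as in [13], that is, $\langle x,\nabla f(x)\rangle\ge\alpha|x|^{1+\kappa}-\beta$, and suppose $|\nabla f(x)|\le C(1+|x|^\kappa)$. Then $g(r)=r^\kappa$ is a profile, by Young's inequality.

**Theorem 4.** *Suppose Assumption 2 holds and $0\le p<2$. Every WAPT converges to $\pi$ in $W_p$ if and only if*

$$\int_{r_0}^\infty\frac{r^{p-1}}{g(r)^2}\,dr<\infty. \tag{5}$$

*Proof.* Put $g_j=g(2^j)$ for large $j$. By monotonicity, (5) is equivalent to $\sum_j2^{jp}g_j^{-2}<\infty$. By (G1) and Assumption 1, $g(r)\le Cr$.

**§ Step 1: Sufficiency.** Using optimal couplings, realize $(\mu_n)$ by random variables $X_n$ such that $X_{n+1}$ is at $L^2$ distance $\varepsilon_n$ from the diffusion run for unit time from $X_n$. Let $\varphi$ be the time-one map of $\dot x=-\nabla f(x)$. Grönwall's lemma gives $|\Phi_1(x)-\varphi(x)|\le\sqrt2e^L\sup_{s\le1}|B_s|$. Therefore

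$$|X_{n+1}|\le|\varphi(X_n)|+\zeta_{n+1},\qquad\zeta_n\ge0,\qquad\sup_n\mathbb E\zeta_n^2<\infty .$$

Fix $r\ge r_0$ and let $D_n=(|X_n|-r)_+$. By (G1), $D_{n+1}\le(D_n-cg(r))_++\zeta_{n+1}$. By induction,

$$D_n\le(D_{n-\ell}-c\ell g(r))_++\sum_{n-\ell<i\le n}\zeta_i .$$

Take $\ell=\lceil3r/(cg(r))\rceil\le Cr/g(r)$. The sum exceeds $r$ with probability at most $C\ell^2/r^2\le C/g(r)^2$. So for $n\ge\ell$,

$$\mathbb P(|X_n|>2r)\le\mathbb P(|X_{n-\ell}|>4r)+C/g(r)^2 .$$

For $n<\ell$, the same argument gives $\mathbb P(|X_n|>2r)\le\mathbb P(|X_0|>r)+C/g(r)^2\le C'/g(r)^2$.

Apply these bounds successively at $r,2r,4r,\dots$ The time index strictly decreases, so the iteration ends, and

$$\sup_n\mathbb P(|X_n|>2^{j+1})\le C\sum_{i\ge j}g_i^{-2}.$$

Under (5), this gives tightness. For $p>0$ it also gives uniform integrability of $|X_n|^p$, because $\sum_j2^{jp}\sum_{i\ge j}g_i^{-2}\le C\sum_i2^{ip}g_i^{-2}$. Convergence in $W_p$ follows from (2).

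**§ Step 2: One excursion.** For large $r$, take $z$ from (G2) and set $T=r/g(r)$. Let $Z$ be a stationary solution of (LD) until time $-2aT$. Add the drift $u_t=-K(Z_t-z)/T$ during the window $[-2aT,-aT]$, and then let $Z$ follow (LD) until time $0$.

By Itô's formula and (G2), $v(t)=\mathbb E|Z_t-z|^2$ satisfies

$$v'(t)\le\frac{C_1r^2}T-\frac{2K}T\,v(t)\,1_{[-2aT,-aT]}(t),\qquad v(-2aT)\le2r^2,$$

where $C_1$ does not depend on $r$, $a$ or $K$. Choose $a=1/(16C_1)$, and then $K$ such that $2e^{-2Ka}+C_1/(2K)\le1/16$. Then $v\le3r^2$ on the window and $v(0)\le r^2/8$. Consequently,

$$\mathbb E|u_t|^2\le3K^2g(r)^2,\qquad\mathbb P(|Z_0|\ge r/2)\ge\tfrac12 . \tag{6}$$

**§ Step 3: Selecting disjoint windows.** Suppose (5) fails. Let $T_j=2^j/g_j$ and

$$w_j=2^{jp}g_j^{-2}=T_j^2\,2^{-j(2-p)},$$

so that $\sum w_j=\infty$. Group the indices by the value of $\lfloor\log_2T_j\rfloor$. Since $p<2$, the sum of $w_j$ over a group is at most a constant times its first term.

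Keep the first index of each group. Then keep either the groups of even value or those of odd value, so that the sum still diverges. We obtain a set $J$ with $\sum_{j\in J}w_j=\infty$ whose windows $[-2aT_j,-aT_j]$ are disjoint.

**§ Step 4: Staggering.** Fix $\varepsilon>0$ and a large $R$. By divergence, we can choose finitely many $j\in J$ with $2^{j-1}\ge R$, and weights satisfying

$$0\le\theta_j\le\varepsilon^2g_j^{-2},\qquad\sum_j\theta_j2^{jp}=1 .$$

In particular $\sum\theta_j\le1$. Start from $\pi$ at a negative integer time before all the windows. With probability $\theta_j$, perform the excursion of radius $2^j$. With the remaining probability, follow (LD).

At each time at most one excursion is being steered. By (6), the added drift therefore has second moment at most $3K^2\varepsilon^2$. By synchronous coupling, the laws at integer times form a $\sqrt3Ke^L\varepsilon$-chain. Its final law $\nu$ satisfies

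$$\int_{|x|\ge R}|x|^p\,d\nu\ge\tfrac12\sum_j\theta_j2^{(j-1)p}\ge\tfrac18 .$$

Return to $\pi$ by Lemma 2(a), and repeat with $\varepsilon\to0$ and $R\to\infty$. The resulting WAPT does not converge in $W_p$. $\square$

### 5.3 The Examples Revisited

In Example 1 with $\kappa<1$, the averages of all WAPTs converge in $W_p$ exactly when $p\le2\kappa$. The last iterates do so exactly when $p<2\kappa$. For $\kappa=0$, there is a WAPT that puts half of its mass outside any given compact set at arbitrarily late times, although its averages converge weakly. At $\kappa=1$ the gap closes and both converge in $W_2$.

In Example 2, the target is sub-Gaussian, but Lemma 4 shows that it has no LSI. By Theorems 1 and 2, a step-size sequence makes all LRM schemes converge in $W_2$ if and only if $\sum\gamma_k^2<\infty$. For this target, the Robbins–Monro condition is necessary as well as sufficient.

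### 5.4 Comparison to Existing Work

| Class of WAPTs | Weak convergence | $W_p$, $0<p<2$ | $W_2$ |
|---|---|---|---|
| Stable | always [13] | always [13] | LSI |
| Square-summable defects | always | tail bound (4) | sub-Gaussian |
| All, time averages | Poincaré | $\lvert\nabla f\rvert^2\gtrsim\lvert x\rvert^p$ at infinity | LSI |
| All, last iterate | test (5)† | test (5)† | LSI |

*Table 1: Necessary and sufficient conditions for convergence. † Under Assumption 2.*

**§ Guarantees for Langevin Schemes.** Theorem 3 of [13] derives stability from dissipativity for vanishing steps and noise of bounded variance. Theorem 1 identifies the exact condition and upgrades the conclusion to convergence in $W_2$. It also shows that the noise assumption in Theorem 4 of [13] cannot be relaxed to bounded variance.

Recent $W_2$ bounds for noisy gradients [17, 23] give rates under strong convexity, whereas our results are qualitative. Balasubramanian et al. [3] prove weak convergence of averaged Langevin iterates under smoothness alone, with square-summable steps. Theorem 3 shows that arbitrary vanishing errors require precisely a Poincaré inequality.

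**§ On Analysis Techniques.** Several ingredients are known.

- Wasserstein contraction to equilibrium under an LSI is standard; see [22].
- Lemma 4 assembles arguments from [7, 8, 10]; see also [15].
- The feedback in Lemma 3 is an asymptotic coupling in the style of [11].
- The time reversal in Lemma 2(c) is the quasipotential argument of [9].
- The passage from entropy to $W_p$ is as in [6].
- Excursions timed to accumulate appear in the counterexamples of Pemantle and Rosenthal [18] for sequences with negative drift.

To our knowledge, the characterizations in Theorems 1–4 and the counterexamples in Proposition 1 are new.

## 6 Concluding Remarks

A proof of $W_2$ convergence that uses only the WAPT property and bounded second moments can succeed only for log-Sobolev targets. Beyond that class, one must use more information about the errors, such as square summability.

Two limitations remain. First, for $p<2$ our last-iterate test needs a growth profile, and we do not have an exact criterion for arbitrary potentials. Second, the counterexamples for Theorems 2–4 and for item 3 of Theorem 1 are WAPTs, and we do not claim that LRM schemes generate them. In particular, we have not determined the exact class of targets for which all LRM schemes with square-summable steps converge in $W_2$.

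## A Proofs of the Lemmas

### A.1 Proof of Lemma 1

Take $k\le k'$ with $\tau_{k'}-\tau_k\le T+1$. Put $M=1+\mathbb E|x_k|^2$ and $\Gamma=\sum_{k<i\le k'}\gamma_i^2$. By inserting independent bridges, realize the $\sqrt{\gamma_i}\,\xi_i$ as Brownian increments. Let $y$ solve (LD) from $y_{\tau_k}=x_k$ with this Brownian motion.

Since $\nabla f$ grows at most linearly, the inequalities of Minkowski and Grönwall bound $\|x_i\|_{L^2}$ and $\|y_u\|_{L^2}$ by $C_T\sqrt M$ on this window. Hence $\|b_{i+1}\|_{L^2}$, and $\|y_u-y_{\tau_i}\|_{L^2}$ for $u\in[\tau_i,\tau_{i+1}]$, are at most $C_T\sqrt{M\gamma_{i+1}}$.

Let $E_l=\|x_l-y_{\tau_l}\|_{L^2}$. Subtracting the two equations and using orthogonality of the noises,

$$E_l\le L\sum_{k\le i<l}\gamma_{i+1}E_i+C_T\sqrt M\sum_{k<i\le l}\gamma_i^{3/2}+C\sqrt\Gamma .$$

Since $\sum\gamma_i^{3/2}\le\sqrt{(T+1)\Gamma}$, Grönwall's lemma gives $E_{k'}^2\le C_TM\Gamma$.

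Now let $\tau_k$ and $\tau_{k'}$ be the last grid times not exceeding $t$ and $t+s$, and apply $P_{t+s-\tau_{k'}}$ to both laws. The upper bound in (T1) controls the resulting distance. The lower bound gives $M\le C(1+m_2(\mu_t))$. $\square$

### A.2 Proof of Lemma 2

If $\nu'\le K\pi$, then $\nu'P_n\le K\pi$ for all $n$. By (T2) and domination, $W_2(\nu'P_n,\pi)\to0$.

(a) Laws with bounded density relative to $\pi$ are dense in $\mathcal P_2$. Choose such a $\nu'$ within $\varepsilon/2$ of $\nu P_1$. For large $N$, take the chain $\nu,\nu',\nu'P_1,\dots,\nu'P_N,\pi$.

(b) Let $\nu_\theta=(1-\theta)\pi+\theta\nu$. Convexity of $I$ and (T3) give $W_2(\nu_\theta P_1,\nu_\theta)\le e^L\varepsilon$. Also $W_2(\nu_\theta,\nu_{\theta'})^2\le|\theta-\theta'|\,W_2(\nu,\pi)^2$. It suffices to move $\theta$ in small enough increments.

(c) Take the chain $\pi,\nu P_N,\nu P_{N-1},\dots,\nu$. Its first defect is at most $\varepsilon$ for large $N$. By (T3), the remaining energy is

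$$\sum_{n=1}^NW_2(\nu P_{n-1},\nu P_{n+1})^2\le2\sum_{n=1}^N\big(H(\nu P_{n-1})-H(\nu P_{n+1})\big)\le4H(\nu).\qquad\square$$

### A.3 Proof of Lemma 3

Couple $X_0\sim\mu_0$ and $Y_0\sim\pi$ optimally, independently of $B$. Between integer times, let $X$ follow (LD). At time $n+1$, use fresh randomness to let it jump according to an optimal coupling of $\mu_nP_1$ and $\mu_{n+1}$. With the same Brownian motion, solve

$$dY_t=-\nabla f(Y_t)\,dt+(L+1)(X_t-Y_t)\,dt+\sqrt2\,dB_t .$$

Between jumps, $\frac d{dt}|X_t-Y_t|^2\le-2|X_t-Y_t|^2$. By induction, $\|X_{n+s}-Y_{n+s}\|_{L^2}\le e^{-s}\delta_n$. This proves the first bound, and (T7) proves the second. The last two claims hold because $(\delta_n)$ is the convolution of $(\delta_0,\varepsilon_0,\varepsilon_1,\dots)$ with the summable sequence $(e^{-n})$. $\square$

### A.4 Proof of Lemma 4

We use one compactness fact. If $h_i$ is bounded in $L^2(\pi)$ and $\int|\nabla h_i|^2d\pi\to0$, then a subsequence converges in $L^2_{\rm loc}$ to a constant. This follows from the Poincaré inequality on balls.

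**§ The case $p=0$.** Let $I(\nu_i)\to0$ and $h_i=\sqrt{d\nu_i/d\pi}$. A Poincaré inequality gives $h_i\to1$ in $L^2(\pi)$, so $(\mathrm F_0)$ holds.

If there is no Poincaré inequality, there are bounded smooth $h_i$ with $\pi(h_i)=0$, $\pi(h_i^2)=1$ and $\pi(|\nabla h_i|^2)\to0$. A local limit is also a weak limit in $L^2(\pi)$, so the constant is $0$. Along a subsequence, $h_i^2\pi$ therefore leaves every compact set while its Fisher information tends to $0$.

**§ The case $p>0$.** By (3), $(\mathrm F_p)$ implies $m_p\le C(1+I)$.

Conversely, assume this inequality and let $I(\nu_i)\to0$. Then $m_p(\nu_i)$ is bounded. For $R\ge1$, let $\chi$ be a $1$-Lipschitz cutoff equal to $0$ on $\{|x|\le R\}$ and to $1$ on $\{|x|\ge2R\}$. Applying the inequality to the normalization of $\chi^2\nu_i$ gives

$$\int_{|x|\ge2R}|x|^p\,d\nu_i\le C\big(\nu_i(|x|>R)+I(\nu_i)\big)\le C\big(R^{-p}+I(\nu_i)\big).$$

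So $(\nu_i)$ is tight and $|x|^p$ is uniformly integrable. The compactness fact identifies every limit as $\pi$, which proves $(\mathrm F_p)$.

For the gradient criterion, the Gaussian $\nu=N(z,\mathrm{Id})$ has $I(\nu)\le2|\nabla f(z)|^2+2(L+1)^2d$ and $m_p(\nu)\sim|z|^p$ as $|z|\to\infty$. So the moment inequality implies the criterion.

For the converse, let $\nu\in\mathcal P_2$ have finite Fisher information and Lebesgue density $q^2$. Integration by parts gives

$$I(\nu)=\int|2\nabla q+q\nabla f|^2=4\int|\nabla q|^2+\int\big(|\nabla f|^2-2\Delta f\big)\,d\nu\ge\nu(|\nabla f|^2)-2dL .$$

Hence the criterion implies the moment inequality.

**§ The case $p=2$.** An LSI gives $W_2(\cdot,\pi)^2\le CI$ by (T5), and hence $(\mathrm F_2)$. Conversely, $(\mathrm F_2)$ gives $m_2\le C(1+I)$, so $H\le C(1+I)$ by (T4). It also gives $(\mathrm F_0)$, which is the Poincaré inequality. The LSI follows from (T5). $\square$

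## B Proof of Proposition 1

**§ Part (a).** Let $a_n=2^{n^2}$ for $n\ge8$. Choose a smooth even $f$ with $|f'|\le1$, $|f''|\le1/2$, and bounded third and fourth derivatives, as follows. On each $[a_n,na_n]$, let $f'=-1/(2n)$. At points $x\ge4$ whose distance from these intervals exceeds $4$, let $f'=1$.

Then $f(a_n)\sim a_n$, and $f$ drops by at most $a_n/2$ on $[a_n,na_n]$. Hence $f(x)\ge\sqrt{|x|}$ for large $|x|$, and $\pi$ has all moments.

Let $Q_\gamma$ be the kernel of one step, and identify $\pi$ with its density. We claim that

$$\pi Q_\gamma\le(1+C\gamma^2)\,\pi\qquad(0<\gamma\le1). \tag{7}$$

By change of variables and Taylor expansion, the image of $\pi$ under $x\mapsto x-\gamma f'(x)$ has density $\pi-\gamma\pi''+O(\gamma^2)\pi$, uniformly in $x$. Convolution with $N(0,2\gamma)$ adds $\gamma\pi''+O(\gamma^2)\pi$. Here we used $|\pi^{(j)}|\le C\pi$ for $j\le4$ and $\pi(x+h)\le e^{|h|}\pi(x)$. This proves (7).

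Let $\nu^n$ be uniform on $[2a_n,3a_n]$, and let $\nu_k^n$ be the law of the $k$-th iterate started from $\nu^n$. By (7) and $\sum\gamma_k^2<\infty$, we have $\nu_k^n\le K_n\pi$ for all $k$. Thus $S_n=\sup_km_2(\nu_k^n)$ is finite. Lemma 1, (2) and domination give $m_2(\nu_k^n)\to m_2(\pi)$ as $k\to\infty$.

While the scheme remains in $[a_n,na_n]$, it equals $x_0+\tau_k/(2n)+\sqrt2B_{\tau_k}$. Up to time $n^2a_n$, the Brownian term is uniformly $o(a_n)$ in probability. Therefore, for large $n$,

$$S_n\ge c\,n^2a_n^2. \tag{8}$$

On the other hand, $m_2(\nu_k^n)\le Ca_n^2$ when $\tau_k\le a_n$, because $|f'|\le1$. The same bound holds for all large $k$, by the convergence above. So it can fail only in a bounded window of indices, whose left endpoint tends to infinity with $n$.

Choose an infinite set $N$ of large integers with disjoint windows. Let $x_0$ have law $\nu^n$ with probability $1/S_n$ for $n\in N$, and law $\pi$ with the remaining probability. At any $k$, at most one component is inside its window. By (7) and (8),

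$$\sup_k\mathbb E|x_k|^2\le C+1+C\sum_{n\in N}n^{-2}<\infty .$$

However, at some iteration, component $n$ contributes at least $1/2$ to the second moment, while its probability $1/S_n$ tends to $0$. So $|x_k|^2$ is not uniformly integrable, and the scheme does not converge in $W_2$.

**§ Part (b).** Take $a_n\ge2^{n^2}$ such that $a_{n+1}\ge n^2a_n$ and $\psi\ge n^3$ on $[a_n/2,\infty)$. Choose a smooth even $f$ with bounded $f''$ such that, on $[0,\infty)$:

- $f'\ge-1$ everywhere;
- $f'=-1/(2n)$ on $[a_n,na_n]$;
- $f'(x)=x$ outside $\bigcup_n[a_n/2,2na_n]$.

Then $f(a_n/2)\ge ca_n^2$, and $f$ loses at most $2na_n$ on $[a_n/2,2na_n]$. Hence $f(x)\ge cx^2/n^2\ge x^2/\psi(x)$ on $[a_n/2,a_{n+1}/2]$ for large $n$.

The proof of (8) is unchanged. Give $\nu^n$ the weight $n^{-3/2}a_n^{-2}$ and put the remaining mass at $0$. Then $x_0\in L^2$, while $\sup_k\mathbb E|x_k|^2\ge c\sqrt n$ for every large $n$. $\square$
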